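\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lx}{\bs{L}_{\mathrm{x}}}
\newcommand{\Ll}{\bs{L}_{\lambda}}

\title{\LARGE \bf A short convergence proof for continuous-time distributed
generalized Nash equilibrium seeking over networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected primal-dual controller by which Bianchi and Grammatico
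steer single- or double-integrator agents, under partial information, to the
variational equilibrium of a strongly monotone game with affine shared
constraints. We give a short proof of their convergence theorem that needs no
invariance principle. The key observation is that the closed loop is the
projected gradient flow of an explicit quadratic function, up to a
square-integrable perturbation. The proof yields convergence of the entire
state under the original assumptions, with a strictly lower threshold on the
consensus gain.
\end{abstract}

\section{Introduction}

Generalized Nash equilibria (GNEs) model networks whose agents compete for
shared resources, such as power grids \cite{Saad} and fleets of electric
vehicles \cite{Grammatico}. Without a coordinator, an equilibrium can be
reached by feedback, with each agent running a primal-dual gradient scheme on
its own estimates of the others' actions. Three features complicate the
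analysis of the closed loop: the projections make it discontinuous, the
estimates destroy monotonicity, and its equilibria are not isolated.

\emph{Literature review:}
Gadjov and Pavel \cite{GadjovPavel} analyzed consensus-based gradient play for
games without shared constraints. Pavel \cite{Pavel} treated affine shared
constraints in discrete time, and Bianchi and Grammatico \cite{BG20} introduced
the continuous-time controller studied here. Their main theorem
\cite[Th.~1]{BG20} states that the entire state converges to an equilibrium,
whose primal part is the variational GNE. Its proof relies on \cite{Pavel} for
a description of the equilibria and for a restricted monotonicity lemma, and on
\cite{DPG} for an invariance principle for projected systems. It then describes
the set where the Lyapunov derivative vanishes, shows by a componentwise
argument on the multipliers that the largest invariant subset consists of
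equilibria, and concludes from the invariance of limit sets. Nonlinear
constraints and adaptive gains were added in \cite{BG21}, and a passivity
interpretation is given in \cite{LiPavel}. We know of no earlier proof for this
controller that avoids an invariance principle.

For saddle-point dynamics in convex optimization, invariance is also the usual
route \cite{CMC}, \cite{Goebel}. Alternatives include a strict Lyapunov
function that depends on the active projections \cite{CMLC} and, in the absence
of projections, Opial's lemma \cite{Niederlaender}. Supplementing a Lyapunov
function with an auxiliary one goes back to Matrosov \cite{Matrosov};
primal-dual cross terms play this role in \cite{QuLi}, \cite{Saoud}, for
continuous vector fields. The closest relative of our auxiliary function is the
Lyapunov function of Li, Pavel, Antsaklis and Lin \cite[Eq.~4.7]{LPAL}, for a
discrete-time version of the controller without local constraints. It contains
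the same two bilinear terms, scaled by the step size, and is used together with
the discrete-time invariance principle.

\emph{Contribution:}
We give a simpler proof of \cite[Th.~1]{BG20}, and we deduce its
double-integrator counterpart \cite[Th.~2]{BG20}. There are two
simplifications:
\begin{itemize}
\item One differential inequality, which shows that the velocity of the state
is square integrable, replaces the invariance principle and the whole study of
invariant sets.
\item Restricted monotonicity is obtained in a few lines, by using strong
monotonicity at the true joint action instead of at the average estimate. This
also lowers the required consensus gain.
\end{itemize}
No lemma of \cite{BG20} or \cite{Pavel} is assumed. We import three classical
facts, all of which \cite{BG20} uses as well: Moreau's decomposition,
well-posedness of projected differential equations, and existence of a
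Karush--Kuhn--Tucker (KKT) pair.

\smallskip
\emph{Basic notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker
product, $I_q$ for the $q\times q$ identity and $\1\in\R^N$ for the vector of
ones. The symbols $\col$ and $\diag$ stack vectors in a column and matrices
along a block diagonal.

\emph{Operator-theoretic definitions:}
Let $S\subseteq\R^q$ be nonempty, closed and convex. Its normal cone at
$y\in S$ is
\[
\nc_S(y):=\{\xi\in\R^q \mid \xi^\top(y'-y)\le 0 \ \ \forall y'\in S\}.
\]
Adding two such inequalities shows that $\nc_S$ is monotone:
$(y-y')^\top(\xi-\xi')\ge0$ if $\xi\in\nc_S(y)$ and $\xi'\in\nc_S(y')$. The
tangent cone at $y$ is the closure of $\bigcup_{\delta>0}\delta(S-y)$, and
$\Pi_S(y,\xi)$ is the projection of $\xi$ onto it. Moreau's decomposition
\cite[Th.~6.30]{BC} says that $d=\Pi_S(y,\xi)$ satisfies
\begin{equation}\label{eq:moreau}
\xi-d\in\nc_S(y), \qquad d^\top\xi=\|d\|^2,
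\end{equation}
and that $d=\0$ if and only if $\xi\in\nc_S(y)$.

\smallskip
\begin{lemma}[\cite{CJ}, \cite{CDN}]\label{lem:wellposed}
If $G:\R^q\to\R^q$ is Lipschitz continuous and $y_0\in S$, then the problem
$\dot y=\Pi_S(y,-G(y))$, $y(0)=y_0$, has exactly one Carath\'eodory solution,
i.e., one locally absolutely continuous $y:[0,\infty)\to S$ that starts at
$y_0$ and satisfies the equation almost everywhere. \hfill$\square$
\end{lemma}

\section{Mathematical setup}

The setting is that of \cite{BG20}. Agent $i\in\mc I:=\{1,\dots,N\}$, $N\ge2$,
has an action $x_i\in\Omega_i\subseteq\R^{n_i}$ and a cost $J_i(x_i,x_{-i})$,
where $x_{-i}$ collects the remaining actions. Put $n:=\sum_i n_i$,
$x:=\col((x_i)_{i\in\mc I})$ and $\Omega:=\prod_i\Omega_i$. Given
$A_i\in\R^{m\times n_i}$ and $b_i\in\R^m$, let $A:=[A_1,\dots,A_N]$ and
$b:=\sum_i b_i$. The feasible set and the pseudo-gradient of the game are
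\begin{align*}
\mc X&:=\{x\in\Omega\mid Ax\le b\},\\
F(x)&:=\col\bigl((\nabla_{x_i}J_i(x_i,x_{-i}))_{i\in\mc I}\bigr).
\end{align*}

\begin{definition}
A point $x^*\in\mc X$ is a GNE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$
over $\{y_i\mid(y_i,x^*_{-i})\in\mc X\}$. It is a variational GNE (v-GNE) if
$F(x^*)^\top(x-x^*)\ge0$ for all $x\in\mc X$. \hfill$\square$
\end{definition}

\smallskip
\begin{standing}
The sets $\Omega_i$ are nonempty, closed and convex. Each cost $J_i$ is of
class $C^1$ and convex in $x_i$. The set $\mc X$ is nonempty and Slater's
condition holds. \hfill$\square$
\end{standing}

\smallskip
\begin{standing}
There are $\mu,\theta_0>0$ such that
$(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2$ and
$\|F(x)-F(y)\|\le\theta_0\|x-y\|$ for all $x,y\in\R^n$. \hfill$\square$
\end{standing}

\smallskip
A continuous, strongly monotone variational inequality on a nonempty closed
convex set has exactly one solution \cite[Th.~2.3.3]{FP}. From now on, $x^*$
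denotes this unique v-GNE; by convexity, it is a GNE. Since $x^*$ minimizes the
linear function $x\mapsto F(x^*)^\top x$ over $\mc X$, Slater's condition
provides at least one multiplier $\lambda^*\in\R^m_{\ge0}$ that satisfies the
KKT conditions \cite[Th.~28.2, 28.3]{Rockafellar}
\begin{subequations}\label{eq:KKT}
\begin{align}
-F(x^*)-A^\top\lambda^*&\in\nc_\Omega(x^*),\label{eq:KKTa}\\
Ax^*-b&\in\nc_{\R^m_{\ge0}}(\lambda^*).\label{eq:KKTb}
\end{align}
\end{subequations}
The multiplier need not be unique.

\section{Distributed generalized equilibrium seeking}

The agents communicate over a graph with weights $w_{ij}=w_{ji}\ge0$, positive
exactly on the edges, and with Laplacian $L\in\R^{N\times N}$.

\smallskip
\begin{standing}
This undirected graph is connected. \hfill$\square$
\end{standing}

\smallskip
Thus $L$ has eigenvalues $0=s_1<s_2\le\dots\le s_N$, its kernel is spanned by
$\1$, and its range is orthogonal to $\1$ and has dimension $N-1$.

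Agent $i$ stores a vector $\bs x^i\in\R^n$, made of its own action
$\bs x^i_i=x_i$ and of an estimate $\bs x^i_{-i}$ of $x_{-i}$. It also stores a
multiplier $\lambda_i\in\R^m_{\ge0}$ and an auxiliary state $z_i\in\R^m$.
Algorithm~\ref{alg:1} recalls the controller, in which $c>0$ is the consensus
gain.

\begin{algorithm}[t]
\caption{Controller of \cite{BG20}, for agent $i\in\mc I$}\label{alg:1}
\vspace{-0.8em}
\begin{align*}
\dot x_i&=\Pi_{\Omega_i}(x_i,u_i)\\
u_i&=-\nabla_{x_i}J_i(\bs x^i)-A_i^\top\lambda_i
      -c\textstyle\sum_j w_{ij}(x_i-\bs x^j_i)\\
\dot{\bs x}^i_{-i}&=-c\textstyle\sum_j w_{ij}(\bs x^i_{-i}-\bs x^j_{-i})\\
\dot z_i&=\textstyle\sum_j w_{ij}(\lambda_i-\lambda_j)\\
\dot\lambda_i&=\Pi_{\R^m_{\ge0}}\bigl(\lambda_i,A_ix_i-b_i
      -\textstyle\sum_j w_{ij}(z_i-z_j+\lambda_i-\lambda_j)\bigr)
\end{align*}
\vspace{-1em}
\end{algorithm}

Let $\bs x,\bs z,\bs\lambda,\bs b$ stack the vectors
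$\bs x^i,z_i,\lambda_i,b_i$, and let $\bs\omega:=\col(\bs x,\bs z,\bs\lambda)$.
Let $\mc R$ be the matrix that selects the coordinates $\bs x^i_i$ from
$\bs x$. Throughout, $x=\mc R\bs x$ is the true joint action. Set
$\bs\Lambda:=\diag((A_i)_{i\in\mc I})$, $\Lx:=L\otimes I_n$,
$\Ll:=L\otimes I_m$ and
\[
\bs F(\bs x):=\col\bigl((\nabla_{x_i}J_i(\bs x^i))_{i\in\mc I}\bigr).
\]
The $i$-th block of $\bs F(\bs x)$ is the $i$-th block of $F(\bs x^i)$. Hence
$\bs F(\1\otimes y)=F(y)$ for $y\in\R^n$, and
\[
\|\bs F(\bs x)-\bs F(\bs y)\|^2
\le\textstyle\sum_i\theta_0^2\|\bs x^i-\bs y^i\|^2
=\theta_0^2\|\bs x-\bs y\|^2 .
\]
We fix any Lipschitz constant $\theta\le\theta_0$ of $\bs F$ and define
\begin{equation}\label{eq:c0}
c_0:=\frac{(\theta_0+\theta)^2}{4\mu s_2},\qquad \rho:=\sqrt{c_0/c}.
\end{equation}
The state space
$\Xi:=\{\bs x\mid\mc R\bs x\in\Omega\}\times\R^{Nm}\times\R^{Nm}_{\ge0}$ is a
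Cartesian product, so $\Pi_\Xi$ and $\nc_\Xi$ act blockwise. Therefore
Algorithm~\ref{alg:1}, which is \cite[Eq.~8]{BG20}, takes the form
\begin{equation}\label{eq:pds}
\dot{\bs\omega}=\Pi_\Xi(\bs\omega,-G(\bs\omega)),
\end{equation}
with the Lipschitz continuous mapping
\begin{equation}\label{eq:G}
G(\bs\omega):=\begin{bmatrix}
\mc R^\top(\bs F(\bs x)+\bs\Lambda^\top\bs\lambda)+c\Lx\bs x\\
-\Ll\bs\lambda\\
\bs b-\bs\Lambda x+\Ll\bs z+\Ll\bs\lambda
\end{bmatrix}.
\end{equation}
A point $\bar{\bs\omega}\in\Xi$ is an equilibrium of \eqref{eq:pds} if and only
if $-G(\bar{\bs\omega})\in\nc_\Xi(\bar{\bs\omega})$. The next lemma is the part
of the known description of equilibria \cite{YiPavel}, \cite[Th.~1]{Pavel} that
we need.

\smallskip
\begin{lemma}\label{lem:eq}
A vector $\lambda^*\in\R^m_{\ge0}$ satisfies \eqref{eq:KKT} if and only if
$\col(\1\otimes x^*,\bs z,\1\otimes\lambda^*)$ is an equilibrium of
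\eqref{eq:pds} for some $\bs z\in\R^{Nm}$. \hfill$\square$
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\smallskip
We measure the error in the actions and the disagreement among the agents by
\[
D(\bs\omega):=\underbrace{\mu\|x-x^*\|^2}_{D_1}
+\underbrace{c\,\bs x^\top\Lx\bs x}_{D_2}
+\underbrace{\bs\lambda^\top\Ll\bs\lambda}_{D_3}.
\]
The three terms are nonnegative, and the zero set of $D$ is
\[
\mc Z:=\{\col(\1\otimes x^*,\bs z,\1\otimes\lambda)\mid
\bs z\in\R^{Nm},\ \lambda\in\R^m\}.
\]
Our proof rests on two algebraic inequalities involving $D$. The first is a
variant of \cite[Lem.~3]{Pavel}.

\smallskip
\begin{lemma}\label{lem:mon}
For every $\bs\omega$ and every $\bar{\bs\omega}\in\mc Z$,
\[
(\bs\omega-\bar{\bs\omega})^\top\bigl(G(\bs\omega)-G(\bar{\bs\omega})\bigr)
\ge(1-\rho)D(\bs\omega),
\]
with $\rho$ as in \eqref{eq:c0}. \hfill$\square$
\end{lemma}
\begin{proof}
See Appendix~B.
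\end{proof}

\smallskip
The second says that $G$ is a gradient, up to an error controlled by the same
quantity $D$.

\smallskip
\begin{lemma}\label{lem:grad}
Define the quadratic function
\begin{equation}\label{eq:P}
P(\bs\omega):=F(x^*)^\top x
+\bs\lambda^\top\bigl(\bs b+\bs\Lambda(x-2x^*)+\Ll\bs z\bigr).
\end{equation}
There is $\kappa>0$ such that
$\|G(\bs\omega)-\nabla P(\bs\omega)\|^2\le\kappa D(\bs\omega)$ for every
$\bs\omega$. \hfill$\square$
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

\smallskip
\begin{remark}
In \eqref{eq:G}, the coupling between $\bs\lambda$ and $(\bs x,\bs z)$ is
skew-symmetric, whereas in a gradient it would be symmetric. It becomes
symmetric if we reverse the signs of $\Ll\bs\lambda$ in the second row and of
$\bs\Lambda(x-x^*)$ in the third. Both terms vanish on $\mc Z$, which leads to
\eqref{eq:P}. The function $P$ need not be convex or bounded below.
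\hfill$\square$
\end{remark}

\smallskip
Along a solution, Lemma~\ref{lem:mon} makes $D$ integrable. By
Lemma~\ref{lem:grad}, the solution then follows a projected gradient flow with
a square-integrable perturbation, so its velocity is square integrable. This
gives the main result.

\smallskip
\begin{theorem}\label{th:main}
Let $c>c_0$. From each initial state in $\Xi$, the system \eqref{eq:pds} has
exactly one Carath\'eodory solution $\bs\omega:[0,\infty)\to\Xi$. It satisfies
$\int_0^\infty\|\dot{\bs\omega}\|^2dt<\infty$ and tends to an equilibrium
$\col(\1\otimes x^*,\bar{\bs z},\1\otimes\lambda^*)$, where $x^*$ is the v-GNE
and $(x^*,\lambda^*)$ solves \eqref{eq:KKT}. \hfill$\square$
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

\smallskip
\begin{remark}
Theorem~\ref{th:main} contains \cite[Th.~1]{BG20}, whose hypothesis is
$c>\underline c$, with
\[
\underline c=\frac{(\theta_0+\theta)^2+4\mu\theta}{4\mu s_2}
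=c_0+\frac{\theta}{s_2}.
\]
Applied to constant solutions, it also shows that every equilibrium of
\eqref{eq:pds} has the stated form. \hfill$\square$
\end{remark}

\smallskip
\begin{remark}
Several devices in the appendix are borrowed. The splitting of $\bs x$ into
average and disagreement is as in \cite{GadjovPavel}, \cite{Pavel}, and a
threshold of the same shape as $c_0$ is known for aggregative games
\cite[Alg.~3]{BG21}. In the proof of Theorem~\ref{th:main}, Step~1 is the
Lyapunov estimate of \cite{BG20}. Step~2 applies to $P$ the classical energy
estimate for forced gradient flows \cite[Th.~3.6]{Brezis}. Step~3 ends with
Opial's argument \cite{Opial}, as does the proof in \cite{BG20}.
\hfill$\square$
\end{remark}

\section{Double-integrator agents}

For second-order agents, \cite{BG20} excludes local constraints.

\smallskip
\begin{assumption}\label{ass:free}
$\Omega_i=\R^{n_i}$ for all $i\in\mc I$. \hfill$\square$
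\end{assumption}

\smallskip
Following Romano and Pavel \cite{RomanoPavel}, the controller in \cite{BG20}
runs Algorithm~\ref{alg:1} on the predicted positions $\zeta_i:=x_i+h_iv_i$,
where $v_i$ is the velocity of agent $i$ and $h_i>0$. Here $\bs\zeta\in\R^{Nn}$
takes the place of $\bs x$, and $x$ is a separate state. Let
$H:=\diag((h_iI_{n_i})_{i\in\mc I})$, and let $\mc S$ select the coordinates
that $\mc R$ omits. The closed loop \cite[Eq.~13]{BG20} is
\begin{equation}\label{eq:double}
\begin{aligned}
\dot x&=v,\qquad \mc R\bs\zeta=x+Hv,\\
H\dot v&=-\bs F(\bs\zeta)-\bs\Lambda^\top\bs\lambda-c\mc R\Lx\bs\zeta-v,\\
\mc S\dot{\bs\zeta}&=-c\mc S\Lx\bs\zeta,\qquad \dot{\bs z}=\Ll\bs\lambda,\\
\dot{\bs\lambda}&=\Pi_{\R^{Nm}_{\ge0}}\bigl(\bs\lambda,
\bs\Lambda\mc R\bs\zeta-\bs b-\Ll\bs z-\Ll\bs\lambda\bigr).
\end{aligned}
\end{equation}

\begin{theorem}\label{th:double}
Suppose that Assumption~\ref{ass:free} holds and $c>c_0$. From each initial
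state with $\bs\lambda(0)\ge\0$, the system \eqref{eq:double} has exactly one
Carath\'eodory solution on $[0,\infty)$, and $\bs\lambda$ stays nonnegative.
The solution tends to an equilibrium at which $x=x^*$, $v=\0$,
$\bs\zeta=\1\otimes x^*$ and $\bs\lambda=\1\otimes\lambda^*$, where
$(x^*,\lambda^*)$ solves \eqref{eq:KKT}. \hfill$\square$
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

\smallskip
This contains \cite[Th.~2]{BG20}, where the condition $c>\underline c$ is
inherited from the single-integrator theorem.

\section{Example: mobile sensor network}

The sensor game in \cite[Sec.~V]{BG20} has five agents, with positions
$x_i\in\R^2$ and costs $J_i=\|x_i\|^2+r_i^\top x_i+\sum_j\|x_i-x_j\|^2$. Thus
$\nabla_{x_i}J_i=10x_i-2\sum_{j\ne i}x_j+r_i$, and the Jacobian of $F$ is
$(12I_5-2\cdot\1\1^\top)\otimes I_2$. Its extreme eigenvalues give $\mu=2$ and
$\theta_0=12$, and the norm of its block rows gives $\theta=\sqrt{116}$. On any
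connected graph, the threshold therefore drops from
$\underline c\approx75.6/s_2$ to $c_0\approx64.8/s_2$.

\section{Conclusion and outlook}

The convergence of the controller in \cite{BG20} follows from differentiating
two quadratic functions along a single solution: the squared distance to an
equilibrium, and the function $P$. We do not claim that the threshold $c_0$ is
sharp. It would be of interest to adapt $P$ to the nonlinear constraints and
adaptive gains of \cite{BG21}, which are not treated here.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:eq}}

Let $\bs\omega=\col(\1\otimes x^*,\bs z,\1\otimes\lambda^*)$ and
$\col(g_1,\dots,g_N):=\bs\Lambda x^*-\bs b-\Ll\bs z$, with $g_i\in\R^m$. Then
\[
-G(\bs\omega)=\col\bigl(-\mc R^\top(F(x^*)+A^\top\lambda^*),\0,
g_1,\dots,g_N\bigr).
\]
So $\bs\omega$ is an equilibrium if and only if \eqref{eq:KKTa} holds and every
$g_i$ lies in the convex cone $C:=\nc_{\R^m_{\ge0}}(\lambda^*)$. The range of
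$\Ll$ consists of the vectors whose $N$ blocks sum to zero. Hence, as $\bs z$
varies, $(g_i)_{i\in\mc I}$ runs over all tuples with $\sum_ig_i=Ax^*-b$. If
every $g_i$ lies in $C$, so does their sum, which is \eqref{eq:KKTb}.
Conversely, under \eqref{eq:KKTb}, take $g_i=(Ax^*-b)/N\in C$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:mon}}

Let $y:=\frac1N\sum_i\bs x^i$ and $\bs e:=\bs x-\1\otimes y$. Since
$\bs F(\1\otimes y)=F(y)$ and $\|x-y\|=\|\mc R\bs e\|\le\|\bs e\|$,
\begin{align*}
\|\bs F(\bs x)-F(x)\|&\le\|\bs F(\bs x)-F(y)\|+\|F(y)-F(x)\|\\
&\le(\theta+\theta_0)\|\bs e\|.
\end{align*}
As $\bs e$ is the component of $\bs x$ orthogonal to $\ker\Lx$, we have
$D_2\ge cs_2\|\bs e\|^2$. Thus, by \eqref{eq:c0},
\begin{equation}\label{eq:err}
\|\bs F(\bs x)-F(x)\|^2\le4\mu\rho^2D_2 .
\end{equation}
Now let $\bar{\bs\omega}=\col(\bar{\bs x},\bar{\bs z},\bar{\bs\lambda})\in\mc
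Z$, so that $\bs F(\bar{\bs x})=F(x^*)$, $\Lx\bar{\bs x}=\0$ and
$\Ll\bar{\bs\lambda}=\0$. The skew-symmetric terms of \eqref{eq:G} cancel in
the product below, and strong monotonicity and \eqref{eq:err} give
\begin{align*}
&(\bs\omega-\bar{\bs\omega})^\top\bigl(G(\bs\omega)-G(\bar{\bs\omega})\bigr)\\
&\quad=(x-x^*)^\top\bigl(\bs F(\bs x)-F(x^*)\bigr)+D_2+D_3\\
&\quad\ge D-\|x-x^*\|\,\|\bs F(\bs x)-F(x)\|\\
&\quad\ge D-2\rho\sqrt{D_1D_2}.
\end{align*}
Finally, $2\sqrt{D_1D_2}\le D_1+D_2\le D$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:grad}}

Subtracting the gradient of \eqref{eq:P} from \eqref{eq:G}, we get
\[
G(\bs\omega)-\nabla P(\bs\omega)=\begin{bmatrix}
\mc R^\top(\bs F(\bs x)-F(x^*))+c\Lx\bs x\\
-2\Ll\bs\lambda\\
\Ll\bs\lambda-2\bs\Lambda(x-x^*)
\end{bmatrix}.
\]
This is a fixed linear function of the five vectors
\[
x-x^*,\ \ F(x)-F(x^*),\ \ \bs F(\bs x)-F(x),\ \ \Lx\bs x,\ \ \Ll\bs\lambda .
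\]
Their squared norms are at most $D_1/\mu$, $\theta_0^2D_1/\mu$,
$4\mu\rho^2D_2$ (by \eqref{eq:err}), $s_ND_2/c$ and $s_ND_3$, respectively.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}

Lemma~\ref{lem:wellposed} gives the unique solution
$\bs\omega:[0,\infty)\to\Xi$. By \eqref{eq:moreau}, for almost every $t$,
\begin{subequations}\label{eq:ae}
\begin{align}
-G(\bs\omega)-\dot{\bs\omega}&\in\nc_\Xi(\bs\omega),\label{eq:normal}\\
\dot{\bs\omega}^\top G(\bs\omega)&=-\|\dot{\bs\omega}\|^2.\label{eq:orth}
\end{align}
\end{subequations}
Polynomials in $\bs\omega(t)$ are locally absolutely continuous, so the
inequalities below, valid almost everywhere, can be integrated.

\emph{Step 1: $D$ is integrable.}
Let $\bar{\bs\omega}$ be any equilibrium in $\mc Z$; there is one, by
\eqref{eq:KKT} and Lemma~\ref{lem:eq}. Apply the monotonicity of $\nc_\Xi$ to
\eqref{eq:normal} and $-G(\bar{\bs\omega})\in\nc_\Xi(\bar{\bs\omega})$, and
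then use Lemma~\ref{lem:mon}:
\begin{equation}\label{eq:fejer}
\begin{aligned}
\tfrac{d}{dt}\tfrac12\|\bs\omega-\bar{\bs\omega}\|^2
&\le-(\bs\omega-\bar{\bs\omega})^\top
\bigl(G(\bs\omega)-G(\bar{\bs\omega})\bigr)\\
&\le-(1-\rho)D(\bs\omega).
\end{aligned}
\end{equation}
Since $c>c_0$, we have $\rho<1$. Hence the solution is bounded and
$\int_0^\infty D(\bs\omega)\,dt<\infty$.

\emph{Step 2: $\|\dot{\bs\omega}\|^2$ is integrable.}
By \eqref{eq:orth}, Young's inequality and Lemma~\ref{lem:grad},
\begin{equation}\label{eq:energy}
\begin{aligned}
\tfrac{d}{dt}P(\bs\omega)
&=-\|\dot{\bs\omega}\|^2
+\dot{\bs\omega}^\top\bigl(\nabla P(\bs\omega)-G(\bs\omega)\bigr)\\
&\le-\tfrac12\|\dot{\bs\omega}\|^2+\tfrac\kappa2D(\bs\omega).
\end{aligned}
\end{equation}
The solution is bounded, hence so is $P(\bs\omega(t))$. Integrating
\eqref{eq:energy} therefore gives
$\int_0^\infty\|\dot{\bs\omega}\|^2dt<\infty$.

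\emph{Step 3: Convergence.}
As $\|\dot{\bs\omega}\|^2+D(\bs\omega)$ is integrable, there are times
$t_k\to\infty$, at which \eqref{eq:ae} holds, such that
$\dot{\bs\omega}(t_k)\to\0$ and $D(\bs\omega(t_k))\to0$. Along a subsequence,
$\bs\omega(t_k)\to\hat{\bs\omega}\in\Xi\cap\mc Z$. The inequalities that define
the normal cone pass to the limit, so \eqref{eq:normal} yields
$-G(\hat{\bs\omega})\in\nc_\Xi(\hat{\bs\omega})$. Thus $\hat{\bs\omega}$ is an
equilibrium in $\mc Z$, and \eqref{eq:fejer} holds with
$\bar{\bs\omega}=\hat{\bs\omega}$. The distance
$\|\bs\omega(t)-\hat{\bs\omega}\|$ is then nonincreasing and tends to zero
along a sequence, so $\bs\omega(t)\to\hat{\bs\omega}$. By Lemma~\ref{lem:eq},
the common multiplier of $\hat{\bs\omega}$ satisfies \eqref{eq:KKT}.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:double}}

The linear change of variables $(x,v,\mc S\bs\zeta)\mapsto(x,\bs\zeta)$ is
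invertible, with $v=H^{-1}(\mc R\bs\zeta-x)$. Since
$\mc R\dot{\bs\zeta}=v+H\dot v$ and $\Omega=\R^n$, it turns \eqref{eq:double}
into the system \eqref{eq:pds} for $\col(\bs\zeta,\bs z,\bs\lambda)$, together
with the filters $h_i\dot x_i=\zeta_i-x_i$, $i\in\mc I$.
Theorem~\ref{th:main} gives existence, uniqueness and convergence for the
former; in particular, $\zeta_i\to x_i^*$. Each filter has a unique solution,
given by
\begin{align*}
x_i(t)-x_i^*={}&e^{-t/h_i}(x_i(0)-x_i^*)\\
&+\frac1{h_i}\int_0^te^{-\tau/h_i}\bigl(\zeta_i(t-\tau)-x_i^*\bigr)\,d\tau .
\end{align*}
By dominated convergence, $x_i\to x_i^*$, and so
$v_i=(\zeta_i-x_i)/h_i\to\0$. The limit is an equilibrium of \eqref{eq:pds} and
of the filters, hence of \eqref{eq:double}. \hfill$\blacksquare$

\end{document}
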